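# Bayes-Optimal Deconvolution and the Speed–Accuracy Tradeoff of Plug-and-Play Algorithms with Kernel Denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-Play (PnP) iterations with kernel denoisers are known to converge linearly. Sinha, Kumar, Athalye and Chaudhury bounded the rate using the spectral gap of the denoiser, and asked whether a larger gap can buy speed at no cost in quality. We answer this question, and we determine how accurate the reconstruction can be. After a random split of the data, PnP with nonlocal means computed from one corrupted image asymptotically attains the Bayes risk of every bounded stationary image model. This covers inpainting, deblurring with an invertible blur, and superresolution from random samples of such a blur. Other blurs are covered in a second limit, under a condition that cannot be dropped. For a symmetric denoiser, this accuracy comes with a rate independent of the image size, and for deblurring the rate is optimal up to constants. The gap is the wrong tool. For every kernel denoiser that is independent of the noise in the loss, the deblurring error is at least a constant times the gap for ISTA, and the gap times the speed for ADMM. Finally, nonnegative weights force a true tradeoff on finite images: on an explicit family of $d$ textures, the best speed at error $\varepsilon$ is of order $\varepsilon/\sqrt d$.

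## I. Introduction

PnP methods reconstruct an image by alternating a data-consistency step with a denoiser [2]. Trained denoisers give accurate results but can make the iteration diverge. With a kernel denoiser such as nonlocal means (NLM) [3], the weights are computed once from a guide image. The iteration is then linear and its convergence can be proved [1], [4], [5]. This guarantee is usually thought to cost quality, although recent experiments with learned weights suggest otherwise [6]. Our aim is to find out what it really costs.

We consider the recovery of $x\in\mathbb R^n$ from $b=Ax+\sigma\xi$, where $\xi$ is standard Gaussian noise, using the loss $f(u)=\frac12\|Au-b\|^2$.

### A. PnP algorithms

A kernel denoiser has the form $W=D^{-1}K$ with $D$ diagonal (Sec. II-A). We work with the scaled algorithms of [4], which are the standard ones when $D=I$. **PnP-ISTA** with step size $\rho$ is

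$$x_{k+1}=W\big(x_k-\rho D^{-1}\nabla f(x_k)\big).$$

**PnP-ADMM** with penalty $\rho$ is

$$x_{k+1}=\arg\min_u\big\{\tfrac12\|u-y_k+z_k\|_D^2+\rho f(u)\big\},\quad y_{k+1}=W(x_{k+1}+z_k),\quad z_{k+1}=z_k+x_{k+1}-y_{k+1}.$$

With $F=(I+\rho D^{-1}A^\top A)^{-1}$, the respective update operators are [1]

$$P=W(I-\rho D^{-1}A^\top A),\qquad R=\tfrac12\big(I+(2F-I)(2W-I)\big).$$

For ADMM, the contraction factor is $\|R\|_D$, as in [1]. For ISTA, we use the spectral radius of $P$. This is an operator norm, since $P$ is self-adjoint for $\langle u,W^{-1}v\rangle_D$. The **speed** $\delta$ is one minus the contraction factor.

The lower bounds on $\delta$ in [1] are proportional to a spectral gap. That paper observes experimentally that enlarging the gap accelerates convergence but eventually blurs the result. It ends by asking for a kernel denoiser with a larger gap that is faster and no less accurate.

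### B. Contributions

1. We prove that the PnP reconstruction with NLM converges to the posterior mean of an unknown stationary image model (Thm. 1). There is no training, and no mixing or ergodicity assumption.

2. For a symmetric NLM denoiser, this accuracy is reached at a speed that depends only on the blur, and not on the image size, the sampling rate or the gap (Thm. 2).

3. We prove lower bounds for all kernel denoisers, including ones designed from the true image (Thm. 3). They show that a large gap, speed and accuracy cannot be had together, and that the deblurring speeds in Thm. 2 are optimal in order.

4. We find the order of the speed–accuracy tradeoff on a family of finite images, along with a kernel that attains it (Thm. 4).

### C. Organization

Sec. II gives the background and the image model, and Sec. III describes the method. Accuracy is treated in Sec. IV and speed in Sec. V. The lemmas are proved in the Appendix.

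### D. Notation

Images live on $\Omega=\{1,\dots,N\}^2$, and $n=N^2$. The all-ones vector is $\mathbf 1$, the unit vectors are $\mathbf e_p$, and $J=\mathbf 1\mathbf 1^\top/n$. We write $\langle u,v\rangle_D=u^\top Dv$ and $\operatorname{var}(u)=\|u-Ju\|^2/n$. Unmarked norms are Euclidean or spectral. Limits are taken as $n\to\infty$.

## II. Background

### A. Kernel denoiser

**Definition 1.** A kernel denoiser is $W=D^{-1}K$, where $K$ is symmetric, positive definite, entrywise nonnegative and irreducible, and $D=\operatorname{diag}(K\mathbf 1)\succeq I$.

This includes kernels with unit diagonal and symmetric denoisers ($D=I$). Such a $W$ is self-adjoint for $\langle\cdot,\cdot\rangle_D$, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>0$. We put $\operatorname{gap}(W)=1-\lambda_2$.

Let $\zeta_p\in\mathbb R^d$ be the square patch of a zero-padded guide around $p$. The NLM kernel with bandwidth $h$ and window size $m\le N$ is $K_{pq}=G_{pq}\operatorname{Hat}_{pq}$, where

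$$G_{pq}=\exp\Big(-\frac{\|\zeta_p-\zeta_q\|^2}{2h^2}\Big),\qquad \operatorname{Hat}_{pq}=\prod_{i=1}^2\Big(1-\frac{|p_i-q_i|}{m}\Big)_+ .$$

The matrix $\operatorname{Hat}$ is positive definite, and its row sums lie in $[m^2/4,m^2]$. By Schur's product theorem, $K$ is positive definite.

If $A\mathbf 1\ne0$, both algorithms have the same unique fixed point [4],

$$x^*=(A^\top A+Q)^{-1}A^\top b,\qquad Q=\rho^{-1}D(W^{-1}-I). \tag{1}$$

Here $Q$ is symmetric positive semidefinite, $Q\mathbf 1=0$, and $x^*$ minimizes $\|Au-b\|^2+u^\top Qu$. ADMM converges linearly to $x^*$ for every $\rho>0$, by [1, Lemma 1].

### B. Prior work

The guarantees in [1], [4]–[6] concern convergence, and not the distance from $x^*$ to the true image. The mean squared error of PnP with a given graph filter is analyzed in [7]. Recovery bounds for MMSE denoisers, which require the prior or samples from it, appear in [8].

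For denoising alone, NLM is consistent for a conditional mean under mixing assumptions [3], and its rates on cartoon images are known [9]. Estimators that attain the Bayes risk of every stationary source are known for memoryless channels [10], [11] and for finite-alphabet channels with memory [12]. To our knowledge, no such result was known for the deconvolution of continuous-valued images, or for PnP with kernel denoisers.

We borrow several ideas. The Gaussian split in Sec. III comes from [13], [14], and the reweighting of held-out samples from [15]. The symmetrization of NLM follows [16], and adding a constant to a kernel is a device from spectral clustering [17]. The criterion in Prop. 2 is in the spirit of Stone's theorem [18].

### C. Image model

Let $(X_p)_{p\in\mathbb Z^2}$ be a stationary field with values in $[0,1]$. Its spectral measure $\pi_X$ is defined by $\mathbb E X_pX_0=\int e^{i\omega\cdot p}d\pi_X(\omega)$. Let $a$ be a finitely supported nonnegative blur with sum one and Fourier transform $\hat a$, and put $\beta=\min_\omega|\hat a(\omega)|^2$. For $p\in\Omega$ we observe

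$$b_p=s_p\big((a*X)_p+\sigma\xi_p\big). \tag{2}$$

The $s_p$ are Bernoulli with mean $\mu>0$ and the $\xi_p$ are standard Gaussian, all independent of each other and of $X$. The quantities $a$, $\mu$ and $\sigma>0$ are known. Inpainting is the case of no blur, where $\beta=1$, and deblurring is the case $\mu=1$. The general case is superresolution from random samples.

Let $x$ and $y$ be the restrictions of $X$ and $a*X$ to $\Omega$. The algorithms use the circulant blur matrix $B$. It is inexact only at the boundary, so $\|y-Bx\|^2=O(N)$.

Let $\hat X_p$ be the conditional mean of $X_p$ given the observations on all of $\mathbb Z^2$, and let $\hat x$ be its restriction to $\Omega$. The Bayes risk is $\mathrm{mmse}=\mathbb E(X_0-\hat X_0)^2$. Every estimator $u$, trained or not, satisfies

$$n^{-1}\mathbb E\|u-x\|^2=\mathrm{mmse}+n^{-1}\mathbb E\|u-\hat x\|^2. \tag{3}$$

### D. Two counterexamples

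Some restrictions are forced on every method. Let $U$ be uniform on $[0,2\pi]$.

Suppose first that $\hat a(\omega)=0$. Take $k$ so large that $\hat a(\omega/k)\ne0$, and consider

$$X_p^\pm=\tfrac12+\tfrac14\cos(\omega\cdot p/k+U)\pm\tfrac14\cos(\omega\cdot p+kU).$$

The two fields give the same data. The data on $\mathbb Z^2$ determine $U$ by the law of large numbers, so both Bayes risks are zero. But the images differ by $1/8$ in mean square, so no estimator is optimal for both. The condition that excludes this example is

$$\pi_X(\{\hat a=0\})=0. \tag{4}$$

It is a statistical analogue of the restricted nullity property in [1].

Next, suppose the samples lie on $2\mathbb Z^2$. Take generic frequencies with $\omega^+-\omega^-=(\pi,0)$, and fields $\frac12+c_\pm\cos(\omega^\pm\cdot p+U)$ with $c_+|\hat a(\omega^+)|=c_-|\hat a(\omega^-)|>0$. Again the data have the same law, both Bayes risks vanish, and the images differ. This is why we use random sampling in (2).

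## III. PnP with a Split Guide

We split the data into a guide and a loss. The guide receives almost all of the information, and the loss is unbiased given the guide.

Let $(\log n)^2\le m\le N$ and $L=\log m$. Set $\alpha=1/L$ and $T=L^{1/8}$, and let $d$ be the largest odd square not exceeding $\sqrt L$. Draw independent standard Gaussians $\xi'_p$ and Bernoulli variables $t_p$ with mean $1-\alpha$. The **guide** is

$$g_p=s_pt_p\,(b_p+\alpha\sigma\xi'_p),\quad\text{clipped to }[-T,T].$$

The **loss** is

$$f(u)=\tfrac12\sum_{p\in\Omega}w_p\big((Bu)_p-\tilde b_p\big)^2,\qquad \tilde b_p=b_p-\frac{\sigma\xi'_p}{\alpha},\qquad w_p=s_pt_p+\frac{s_p(1-t_p)}{\nu}, \tag{5}$$

where $\nu=\mu\alpha/(1-\mu+\mu\alpha)\ge\mu\alpha$. Thus $A=\operatorname{diag}(w)^{1/2}B$. For deblurring, $w=\mathbf 1$ and $A=B$.

Let $\mathcal F$ be the $\sigma$-field generated by $X$, the products $s_pt_p$, and the sums $\xi_p+\alpha\xi_p'$. The guide is $\mathcal F$-measurable. Put $\tilde\xi_p=\sigma(\xi_p-\xi'_p/\alpha)$, which is uncorrelated with $\xi_p+\alpha\xi'_p$. Given $\mathcal F$, all the $w_p$ and $\tilde\xi_p$ are independent, and

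$$w_p\tilde b_p=w_p(y_p+\tilde\xi_p),\quad \mathbb E[w_p\mid\mathcal F]=1,\quad 0\le w_p\le1/\nu,\quad \tilde\xi_p\sim\mathcal N\big(0,\sigma^2(1+\alpha^{-2})\big). \tag{6}$$

We build two denoisers from $g$. The first is plain NLM with any fixed bandwidth.

The second is symmetric. Take $h=1/L$ and $\kappa=m^{-1/3}$, and define

$$(W_0)_{pq}=c_p\,(G_{pq}+\kappa)\operatorname{Hat}_{pq}\,c_q,\qquad W_\eta=(1-\eta)W_0+\eta J,\quad 0\le\eta<1.$$

The $c_p>0$ are chosen so that $W_0\mathbf 1=\mathbf 1$. Such a scaling exists for every symmetric nonnegative matrix with positive diagonal [19]. The matrix $W_\eta$ is a kernel denoiser with $D=I$ and gap at least $\eta$.

No parameter above depends on the law of $X$.

## IV. Bayes Optimality of PnP

For $\lambda\ge0$ with $\beta+\lambda>0$, define

$$\Phi_\lambda=\big(B^\top B+\lambda(I-J)\big)^{-1}B^\top B,\qquad \Delta(\lambda)=\int_{\omega\ne0}\Big(\frac{\lambda}{\lambda+|\hat a(\omega)|^2}\Big)^2d\pi_X(\omega).$$

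**Theorem 1.** *Let $X$ be any stationary field with values in $[0,1]$. Let $x^*$ be the PnP reconstruction for the loss (5), in either of the following settings.*

*(a) The denoiser is plain NLM with any fixed $h$, the penalty is $\rho=m^3$, and $\beta>0$. Put $\lambda=0$.*

*(b) The denoiser is $W_\eta$, the parameters $\eta$ and $\rho$ are fixed, and $\beta+\eta>0$. Put $\lambda=\eta/((1-\eta)\rho)$.*

*Then $n^{-1}\|x^*-\Phi_\lambda\hat x\|^2\to0$ in probability, and also in mean if $\mu=1$. If $\bar x$ is $x^*$ clipped to $[0,1]$, then*

$$\limsup\ n^{-1}\mathbb E\|\bar x-x\|^2\le\mathrm{mmse}+\Delta(\lambda). \tag{7}$$

When $\lambda=0$, we have $\Phi_0=I$ and $\Delta(0)=0$. The reconstruction is then asymptotically the posterior mean, and it attains the Bayes risk. When $\beta=0$, as for a uniform blur, $\Delta(\lambda)\to\pi_X(\{\hat a=0\})$ as $\lambda\to0$. The Bayes risk is then approached whenever (4) holds.

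### A. The regularizer of NLM

The matrix $Q$ contains $W^{-1}$, which is typically very large. The next lemma shows that $Q$ is nevertheless small on smooth functions of the patches.

**Lemma 1.** *For plain NLM with any guide and any $\omega\in\mathbb R^d$, the vector $v_p=\exp(i\omega\cdot\zeta_p)$ satisfies*

$$v^*Qv\le\big(\exp(h^2\|\omega\|^2)-1\big)\,nm^2/\rho .$$

*If $\rho\ge m^2$, then $((I+Q)^{-1})_{pp}\le\rho/D_{pp}^2$ for all $p$.*

This already gives a finite-sample guarantee for every image. For a real function $\varphi(\zeta)=\sum_j\gamma_j\exp(i\omega_j\cdot\zeta)$, put $\|\varphi\|_h=\sum_j|\gamma_j|\,(\exp(h^2\|\omega_j\|^2)-1)^{1/2}$.

**Proposition 1.** *Let $b=Ax+\sigma\xi$ with $\|A\|\le1$ and $A\mathbf 1\ne0$. Use plain NLM with $\rho=m^3$ and a guide that is independent of $\xi$ and has $G_{pq}\ge\kappa_0$. Then, for every $\varphi$, with $v_p=\varphi(\zeta_p)$ and the expectation over $\xi$,*

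$$\frac1n\mathbb E\|A(x^*-x)\|^2\le\frac1n\|A(v-x)\|^2+\frac{\|\varphi\|_h^2+16\sigma^2/\kappa_0^2}{m}.$$

*Proof.* The mean of $x^*$ minimizes $\|A(u-x)\|^2+u^\top Qu$. So the squared bias is at most $\|A(v-x)\|^2+v^\top Qv$, and Lemma 1 gives $v^\top Qv\le n\|\varphi\|_h^2/m$.

The variance is at most $\sigma^2\operatorname{tr}((A^\top A+Q)^{-1}A^\top A)$. Since

$$\frac{\|Au\|^2}{\|Au\|^2+u^\top Qu}\le\frac{\|u\|^2}{\|u\|^2+u^\top Qu},$$

the min–max principle bounds this trace by $\operatorname{tr}(I+Q)^{-1}$. Now use Lemma 1 and $D_{pp}\ge\kappa_0m^2/4$. ∎

The symmetric denoiser has similar properties.

**Lemma 2.** *We have $\max_p(W_0)_{pp}=O(1/m)$. For each finitely supported $\omega:\mathbb Z^2\to\mathbb R$, the vector*

$$v_p=\exp\Big(i\sum_j\omega_jg_{p+j}\Big) \tag{8}$$

*satisfies $v^*(I-W_0)v=o(n)$. Both bounds are uniform over guides with values in $[-T,T]$.*

### B. A criterion for optimality

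A small diagonal makes the randomness of the loss harmless.

**Lemma 3.** *Let $\Sigma\succeq0$ be $\mathcal F$-measurable, with $\Sigma^{1/2}B^\top B\Sigma^{1/2}\preceq I$ and $\max_p\Sigma_{pp}=O(m^{-3/4})$ uniformly. Let $r$ be $\mathcal F$-measurable with $\|r\|^2\le n$, and put $z_p=(w_p-1)r_p+w_p\tilde\xi_p$. Then*

$$\big\|\Sigma^{1/2}(A^\top A-B^\top B)\Sigma^{1/2}\big\|\to0\ \text{ in probability},\qquad \mathbb E\|\Sigma^{1/2}B^\top z\|^2=o(n).$$

**Proposition 2.** *Suppose that $Q=\lambda(I-J)+Q_0$, where $\lambda\ge 0$ is fixed, $\beta+\lambda>0$, and $Q_0\succeq0$ is a function of the guide with $Q_0\mathbf 1=0$. Suppose that $M=(I+Q_0)^{-1}$ satisfies:*

1. *$\max_pM_{pp}=O(m^{-3/4})$ uniformly;*
2. *$\mathbb E\,v^*(I-M)v=o(n)$ for every $v$ of the form (8).*

*Then the conclusions of Thm. 1 hold.*

*Proof.* Put $H_0=B^\top B+\lambda(I-J)$ and $c=\min(1,\beta+\lambda)$. Then $H_0\succeq cI$, and $H=H_0+Q_0\succeq cM^{-1}$. Define

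$$\Psi(u)=\|Bu-y\|^2+\lambda\|u-Ju\|^2,\qquad x^\circ=H^{-1}B^\top y .$$

The vector $x^\circ$ minimizes $\Psi(u)+u^\top Q_0u$. Hence $\|y-Bx^\circ\|^2\le\|y\|^2\le n$. Also $\|x^\circ\|\le\sqrt n/c$.

*Step 1: $x^*$ is close to $x^\circ$.* By (1) and (6),

$$(A^\top A+Q)(x^*-x^\circ)=B^\top z,$$

where $z$ is as in Lemma 3 with $r=y-Bx^\circ$. Apply that lemma with $\Sigma=H^{-1}\preceq M/c$. With probability tending to one, $A^\top A+Q\succeq H/2$. On this event,

$$c\|x^*-x^\circ\|^2\le4\|H^{-1/2}B^\top z\|^2 .$$

Thus $n^{-1}\|x^*-x^\circ\|^2\to0$ in probability. If $\mu=1$, the event is certain and the convergence is in mean.

*Step 2: $M$ preserves the target.* Let $\hat y$ be the restriction of $a*\hat X$ to $\Omega$, and put $\hat u=H_0^{-1}B^\top\hat y$. We claim that

$$\mathbb E\,\hat u^\top(I-M)\hat u=o(n). \tag{9}$$

Call a sequence of random vectors *preserved* if it satisfies this estimate. Since $0\preceq I-M\preceq I$, the preserved sequences form a linear space that is closed in the seminorm $\limsup(n^{-1}\mathbb E\|\cdot\|^2)^{1/2}$. This space contains all random multiples of $\mathbf 1$, and it contains the vectors (8).

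We have $g_p-b_p\to0$ in probability, uniformly over $p\in\Omega$. So the vectors (8) with $b$ in place of $g$ are preserved. Trigonometric polynomials in finitely many $b_q$ are dense among the square-integrable functions of $(b_q)_{q\in\mathbb Z^2}$. By stationarity, every field obtained by applying one such function to the shifts of $b$ is preserved. This includes every finite filter applied to $\hat X$.

On $\mathbf 1^\perp$, the matrix $H_0^{-1}B^\top$ is a circulant with the continuous symbol $\overline{\hat a}/(|\hat a|^2+\lambda)$. This symbol is a uniform limit of symbols of finite filters. A finite circular filter differs from convolution on $\mathbb Z^2$ at only $O(N)$ pixels. This proves (9).

*Step 3: comparison.* Let $u$ be square-integrable and determined by $(b_q)_{q\in\mathbb Z^2}$, $t$ and $\xi'$. The conditional mean of $y$ given these variables is $\hat y$. Expanding $\Psi$ around $\hat u$ therefore gives

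$$\mathbb E\Psi(u)=\mathbb E\Psi(\hat u)+\mathbb E\|u-\hat u\|_{H_0}^2 . \tag{10}$$

Take $v=M\hat u$. Both $\|v-\hat u\|^2=\hat u^\top(I-M)^2\hat u$ and $v^\top Q_0v=\hat u^\top M(I-M)\hat u$ have mean $o(n)$, by (9). The minimality of $x^\circ$ and (10) give

$$\mathbb E\Psi(x^\circ)\le\mathbb E\Psi(v)+\mathbb E\,v^\top Q_0v=\mathbb E\Psi(\hat u)+o(n).$$

We cannot apply (10) to $x^\circ$, because it depends on the clean image. Instead, let $\tilde x$ be the projection of $x^*$ onto the ball of radius $\sqrt n/c$. By Step 1 and bounded convergence, $\mathbb E\|\tilde x-x^\circ\|^2=o(n)$. Hence $\mathbb E\Psi(\tilde x)\le\mathbb E\Psi(\hat u)+o(n)$, and (10) gives $\mathbb E\|\tilde x-\hat u\|^2=o(n)$. Since $\|\hat u-\Phi_\lambda\hat x\|^2=O(N)$, the first conclusion follows.

*Step 4: the risk.* By Jensen's inequality, $\mathbb E\|(I-\Phi_\lambda)\hat x\|^2\le\mathbb E\|(I-\Phi_\lambda)x\|^2$. The matrix $I-\Phi_\lambda$ kills $\mathbf 1$ and otherwise has the continuous symbol $\lambda/(\lambda+|\hat a|^2)$. The expected periodogram of $x$ converges weakly to $\pi_X$, and $n^{-1}\mathbb E\|Jx\|^2\to\pi_X(\{0\})$. So the right side is $n\Delta(\lambda)+o(n)$. Clipping is bounded and nonexpansive, and it fixes $\hat x$. Now (7) follows from (3). ∎

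*Proof of Thm. 1.* For (a), take $Q_0=Q$. We have $G_{pq}\ge\exp(-2T^2d/h^2)=m^{-o(1)}$, so $D_{pp}\ge m^{2-o(1)}$. Lemma 1 gives $M_{pp}\le m^{-1+o(1)}$. For large $n$, the patch contains the support of $\omega$ in (8). Lemma 1 then gives $v^*(I-M)v\le v^*Qv=O(n/m)$.

For (b), put $\rho'=(1-\eta)\rho$. Working separately on $\mathbf 1$ and $\mathbf 1^\perp$, we find that $Q=\lambda(I-J)+Q_0$ with $Q_0=(W_0^{-1}-I)/\rho'$. Therefore

$$M\preceq\max(1,\rho')\,W_0,\qquad I-M\preceq\max(1,1/\rho')\,(I-W_0),$$

and Lemma 2 applies. In both cases we conclude by Prop. 2. ∎

**Remark 1.** The split matters. Let $\mu=1$ and $\lambda=0$, and use the raw data $b$ in the loss. Step 2 shows that $B^{-1}b$ is preserved, and comparison with $MB^{-1}b$ gives $\mathbb E\|Bx^*-b\|^2=o(n)$. With these parameters, no noise would be removed.

## V. Contraction Factor

### A. Attainable speeds

**Theorem 2.** *Use $W_\eta$ and the loss (5), with $\beta+\eta>0$. Put $q=(1-\eta)(1-\beta)$.*

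*(a) For any fixed $\mu>0$, ISTA with $\rho=1$ has contraction factor at most $q+o(1)$ in probability. If $x_0=0$, then for each $k$,*

$$n^{-1/2}\|x_k-x^*\|\le\frac{q^k}{1-q}+o(1)\quad\text{in probability}.$$

*(b) If $\mu=1$ and $\beta>0$, then ADMM with $\rho\ge\beta^{-1/2}$ has $\delta\ge1/(1+\rho)$.*

*Proof.* (a) Write $W=W_\eta$. The operator $P$ is similar to $E=W^{1/2}(I-A^\top A)W^{1/2}$. By Lemmas 2 and 3 with $\Sigma=W$, the matrix $E$ is within $o(1)$ of $W^{1/2}(I-B^\top B)W^{1/2}$. The latter kills $\mathbf 1$ and has norm at most $q$ on $\mathbf 1^\perp$. Next,

$$x^*-x_k=W^{1/2}\sum_{j\ge k}E^j\,W^{1/2}B^\top\operatorname{diag}(w)\tilde b .$$

Lemma 3 with $r=y$ gives $\|W^{1/2}B^\top\operatorname{diag}(w)\tilde b\|\le(1+o(1))\sqrt n$ in probability. Summing the series proves the claim.

(b) This is the standard estimate for a strongly convex loss [20]. We have $\|2W-I\|\le1$ and $\|2F-I\|\le(\rho-1)/(\rho+1)$, so $\|R\|\le\rho/(\rho+1)$. ∎

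With $\eta=0$, Thms. 1 and 2 give the Bayes risk at speed $\beta-o(1)$ for ISTA, and for deblurring at speed $\sqrt\beta/2$ for ADMM. For inpainting, the contraction factor of ISTA tends to zero. By contrast, testing with the image $p\mapsto p_1$ shows that $\operatorname{gap}(W_0)=O(m^2/n)$. The bounds in [1] thus tend to one whenever $m=o(N)$.

### B. Limits for all kernel denoisers

We now take $A=B$ and let $W$ be any kernel denoiser that is independent of the noise in the loss. It may depend on the true image. For ISTA we assume $\rho\le2$, which covers the range in [1]. We assume $\delta>0$ and put

$$S=(B^\top B+Q)^{-1}B^\top,\qquad \theta=\begin{cases}1/2&\text{for ISTA},\\ \delta\|a\|^2/8&\text{for ADMM}.\end{cases}$$

The next lemma says that a fast method which suppresses noise cannot use a large penalty.

**Lemma 4.** *For both algorithms, $\delta D\preceq2\rho(B^\top B+Q)$. If $\sigma^2\|S\|_F^2\le\varepsilon^2n$, then the set $\Gamma=\{p:D_{pp}\ge\theta\rho\}$ omits at most $4\varepsilon^2n/(\sigma^2\|a\|^2)$ pixels.*

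**Theorem 3.** *Fix $x,y\in[0,1]^n$ with $V=\operatorname{var}(x)>0$, and let $b=y+\sigma\xi$. Suppose that $\|y-Bx\|^2\le\varepsilon^2n$ and $\mathbb E\|x^*-x\|^2\le\varepsilon^2n$, where $\varepsilon\le\frac14\sqrt V\min(1,\sigma\|a\|)$. Then*

$$\text{ISTA:}\qquad \operatorname{gap}(W)\le\frac{16\,\varepsilon}{V},\qquad \delta\le\frac{64\,(\operatorname{var}(Bx)+\varepsilon)}{V};$$

$$\text{ADMM:}\qquad \operatorname{gap}(W)\,\delta\le\frac{64\,\varepsilon}{\|a\|^2V},\qquad \delta^2\le\frac{256\,(\operatorname{var}(Bx)+\varepsilon)}{\|a\|^2V}.$$

*Proof.* Let $x^\circ=Sy$. The bias–variance decomposition gives $\|x^\circ-x\|^2+\sigma^2\|S\|_F^2\le\varepsilon^2n$. By Lemma 4, $\Gamma$ omits at most $nV/4$ pixels. Since $x\in[0,1]^n$, we have $\sum_{p\in\Gamma}(x_p-c)^2\ge3nV/4$ for every $c\in\mathbb R$. The triangle inequality then gives

$$\|x^\circ-c\mathbf 1\|_D^2\ge\theta\rho\,nV/4\qquad\text{for every }c. \tag{11}$$

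From $Qx^\circ=B^\top(y-Bx^\circ)$, we get

$$x^{\circ\top}Qx^\circ=\langle Bx^\circ,y-Bx^\circ\rangle\le\langle y,y-Bx^\circ\rangle\le2\varepsilon n .$$

The eigendecomposition of $W$ gives $\rho\,x^{\circ\top}Qx^\circ\ge\operatorname{gap}(W)\min_c\|x^\circ-c\mathbf 1\|_D^2$. With (11), this yields $\operatorname{gap}(W)\,\theta\le8\varepsilon/V$.

Next let $u=x^\circ-Jx$. Then $\|Bu\|^2+u^\top Qu\le4n(\operatorname{var}(Bx)+\varepsilon)$. Lemma 4 and (11) give $\delta\theta\le32(\operatorname{var}(Bx)+\varepsilon)/V$. Substituting the two values of $\theta$ completes the proof. ∎

**Corollary 1.** *Let $\mu=1$ and use the loss (5). Suppose that a rule computes a kernel denoiser and $\rho$ from the guide, and that $n^{-1}\mathbb E\|x^*-x\|^2\to\mathrm{mmse}$ for every stationary field in $[0,1]$ satisfying (4). For each $\beta'>\beta$, there is such a field on which, with probability tending to one,*

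$$\delta\le64\beta'\ \text{ for ISTA},\qquad \delta\le16\sqrt{\beta'}/\|a\|\ \text{ for ADMM}.$$

*On this field, $\operatorname{gap}(W)\to0$ for ISTA and $\operatorname{gap}(W)\,\delta\to0$ for ADMM, in probability.*

*Proof.* Take $X_p=\frac12+\frac12\cos(\omega\cdot p+U)$, with $\omega$ generic and $0<|\hat a(\omega)|^2<\beta'$. Then $\mathrm{mmse}=0$, $\operatorname{var}(x)\to1/8$, and $\operatorname{var}(Bx)\to|\hat a(\omega)|^2/8$. Condition on $\mathcal F$ and apply Thm. 3 with noise level $\sigma(1+\alpha^{-2})^{1/2}$. We may take $\varepsilon\to0$ in probability. ∎

So the speeds $\beta$ and $\sqrt\beta$ in Thm. 2 are optimal, up to an absolute factor for ISTA and a factor of order $1/\|a\|$ for ADMM.

The gap inequalities also have the right order. Let $\mu=1$, $\beta>0$, $\mathrm{mmse}=0$ and $\eta\le1/2$. By Thm. 1, the limiting root mean squared error of $W_\eta$ is at most $\Delta(\lambda)^{1/2}\le\lambda/(2\beta)$. With the parameters of Thm. 2, this is at most $\eta/\beta$ for ISTA and $2\eta\delta/\beta$ for ADMM.

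### C. The tradeoff on finite images

In Thm. 1(b), the window is very large relative to the patch. We now show that speed has a real price on smaller images, even when $A=I$.

Let $Z\in\{\pm1\}^{n\times d}$ have columns $z_j$ and rows $\zeta_p$. We say that a method *has error $\varepsilon$ on $Z$* if one denoiser and one $\rho$ give $\mathbb E\|x^*-x\|^2\le\varepsilon^2n$ for each of the $d$ images $x=(\mathbf 1+z_j)/2$. If negative weights were allowed, the orthogonal projection onto $\operatorname{span}(\mathbf 1,z_1,\dots,z_d)$ would reach mean squared error at most $\sigma^2(d+1)/n$ in one ISTA step.

**Theorem 4.** *Let $A=I$, $\sigma\le1$, and $\varepsilon\le\sigma d^{-1/4}$.*

*(a) Suppose that $\langle\zeta_p,\zeta_q\rangle\le\chi$ for $p\ne q$, where $\sqrt d\le\chi\le10^{-3}d$. Then no kernel denoiser has error $\varepsilon$ on $Z$ in ISTA with $\rho\le2$. Any kernel denoiser that has error $\varepsilon$ on $Z$ in ADMM satisfies $\delta\le2304\,\varepsilon\chi/d$.*

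*(b) Let $d=2^k-1$ be large, $n=(d+1)^3$, and $\varepsilon\ge2\sigma d^{-1/2}$. There are a matrix $Z$ with $\chi\le6\sqrt d$ and a kernel denoiser that has error $\varepsilon$ on $Z$ in ADMM with $\delta\ge\varepsilon/(2\sqrt d)$.*

*For this $Z$, the best speed at error $\varepsilon$ is therefore of order $\varepsilon/\sqrt d$.*

*Proof.* (a) Here $S=(I+Q)^{-1}$ and $S\mathbf 1=\mathbf 1$. The error bound gives

$$\|Z-SZ\|_F^2\le4\varepsilon^2nd,\qquad \|S\|_F^2\le\varepsilon^2n/\sigma^2 .$$

Note also that $\varepsilon^2\le\varepsilon^2/\sigma^2\le\chi/d\le10^{-3}$. Take $\Gamma$ from Lemma 4. Put $\Lambda=\operatorname{diag}(\min(D_{pp}/\rho,\theta))$ and $Y=(\Lambda+Q)^{-1}$. The convergent series

$$Y=\rho\sum_{j\ge0}\big[W(I-\rho D^{-1}\Lambda)\big]^jWD^{-1}$$

shows that $Y$ is entrywise nonnegative. Since $Y\Lambda\mathbf 1=\mathbf 1$, we have $\sum_{q\in\Gamma}Y_{pq}\le1/\theta$. Let $Z_\Gamma$ be $Z$ with the rows outside $\Gamma$ set to zero. Nonnegativity gives

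$$\operatorname{tr}(Z_\Gamma^\top YZ_\Gamma)\le d\sum_{p\in\Gamma}Y_{pp}+\chi n/\theta. \tag{12}$$

For a lower bound, let $Z'=SZ$. Then

$$\operatorname{tr}(Z_\Gamma^\top Z')\ge|\Gamma|d-2\varepsilon nd\ge nd/2 .$$

Using $SQS=S(I-S)$, we also have $\operatorname{tr}(Z'^\top(\Lambda+Q)Z')\le(\theta+2\varepsilon)nd$. By Cauchy–Schwarz,

$$\operatorname{tr}(Z_\Gamma^\top YZ_\Gamma)\ge\frac{nd}{4(\theta+2\varepsilon)}. \tag{13}$$

It remains to bound the diagonal of $Y$. The $\Gamma\times\Gamma$ block of $\theta Y$ is a block of $\Lambda^{1/2}Y\Lambda^{1/2}\preceq I$. It differs from the same block of $\theta(\theta I+Q)^{-1}$ by a matrix of rank at most $n-|\Gamma|$. An eigenvalue $s$ of $S$ gives the eigenvalue

$$\frac{\theta s}{\theta s+1-s}\le4s^2+2\theta s$$

of $\theta(\theta I+Q)^{-1}$. By eigenvalue interlacing,

$$\theta\sum_{p\in\Gamma}Y_{pp}\le n-|\Gamma|+4\|S\|_F^2+2\theta\sqrt n\,\|S\|_F\le n\big(8\varepsilon^2/\sigma^2+2\theta\varepsilon/\sigma\big).$$

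Combining this with (12) and (13), we obtain

$$\frac{\theta}{4(\theta+2\varepsilon)}\le\frac{9\chi}{d}+\frac{2\theta\varepsilon}{\sigma}.$$

The right side is below $1/8$, so $\theta\le2\varepsilon$. This excludes ISTA. For ADMM, it follows that $\theta\le144\varepsilon\chi/d+\theta/2$, and hence $\delta=8\theta\le2304\,\varepsilon\chi/d$.

(b) We use a dual BCH code. Index the pixels by $p\in\mathbb F_{2^k}^3$ and the columns by nonzero $j\in\mathbb F_{2^k}$, and set

$$Z_{pj}=(-1)^{\operatorname{Tr}(p_1j+p_2j^3+p_3j^5)} .$$

For a polynomial $\psi$ of odd degree, the Carlitz–Uchiyama bound [21] states that $|\sum_{j\in\mathbb F_{2^k}}(-1)^{\operatorname{Tr}\psi(j)}|\le(\deg\psi-1)2^{k/2}$. So we may take $\chi=6\sqrt d$.

The entrywise product of one to four distinct columns sums to zero unless $\sum_ij_i=\sum_ij_i^3=0$. For one or two indices, the first sum is nonzero. For three or four, $\sum_ij_i=0$ implies $\sum_ij_i^3=(j_1+j_2)(j_2+j_3)(j_1+j_3)\ne0$. Hence $\mathbf 1$, the columns, and their pairwise products are mutually orthogonal. Define

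$$W_{pq}=\frac1{2n}\Big(1+\frac{\langle\zeta_p,\zeta_q\rangle}{\sqrt d}\Big)^2 .$$

This matrix is entrywise nonnegative. Expanding the square shows that its eigenvalue is $1$ on $\mathbf 1$, $d^{-1/2}$ on the columns, $d^{-1}$ on the pairwise products, and $0$ elsewhere. Its rank is at most $d^2$.

Take $\rho=\sqrt d/\varepsilon$, so that $S=\rho W(I+(\rho-1)W)^{-1}$. Then $\|(I-S)z_j\|\le\varepsilon\sqrt n$, and the squared bias on $(\mathbf 1+z_j)/2$ is at most $\varepsilon^2n/4$. The variance is at most $\sigma^2d^2\le\varepsilon^2n/4$. Mixing $W$ with a small enough multiple of $I$ makes it positive definite and keeps the total below $\varepsilon^2n$. As in Thm. 2(b), $\delta\ge1/(1+\rho)\ge\varepsilon/(2\sqrt d)$. ∎

**Remark 2.** Part (a) also applies to the $d$ shifts of an i.i.d. texture of uniform signs, so that the $\zeta_p$ are its patches. For $p\ne q$, the products in $\langle\zeta_p,\zeta_q\rangle$ are independent signs. Hoeffding's inequality gives $\chi=\sqrt{6d\log n}$ with probability at least $1-1/n$. The obstruction thus persists until $n$ is exponential in $d$.

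### D. Discussion

Within the scope of Thm. 3, the question in [1] has a negative answer as posed. An accurate ISTA reconstruction needs a small gap. ADMM with an invertible blur can have any two of a large gap, speed and accuracy, but not all three.

The goal behind the question can still be met. In Thm. 2(a), speed under subsampling comes from making the diagonal of $W$ uniformly small, which is the purpose of the constant $\kappa$. This costs nothing in the limit.

On finite images, nonnegative weights do cost speed. Prop. 1 shows how a large penalty recovers accuracy with a moderate window, and Thm. 4 shows that the resulting slowdown cannot always be avoided.

## VI. Conclusion

We proved that PnP with NLM can match the posterior mean of an unknown stationary image model, at a speed that is optimal in order for deblurring. We also found what limits its speed: the blur in the large-image limit, and nonnegativity on finite images.

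Thms. 1 and 2 are asymptotic and use the split loss. They give no rate for the risk over all stationary fields, and for a blur with zeros the limit in $\lambda$ follows the limit in $n$. The lower bounds do not cover weights that depend on the noise in the loss. We have not tested the method numerically, and its behavior at practical image sizes remains to be studied.

## Appendix

### A. Proof of Lemma 1

Let $\tau\sim\mathcal N(0,h^{-2}I)$ and $(K_\tau)_{pq}=\operatorname{Hat}_{pq}\exp(i\tau\cdot(\zeta_p-\zeta_q))$. Each $K_\tau$ is Hermitian positive semidefinite, and $\mathbb EK_\tau=K$.

The density $\ell=\exp(h^2\tau\cdot\omega-h^2\|\omega\|^2/2)$ shifts the mean of $\tau$ to $\omega$. Hence $\mathbb E[\ell K_\tau]_{pq}=K_{pq}v_p\bar v_q$, and so $\mathbb E[\ell K_\tau]v=Dv$. Similarly, $\ell^2$ is $\exp(h^2\|\omega\|^2)$ times the density that shifts the mean to $2\omega$. This gives

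$$v^*\mathbb E[\ell^2K_\tau]v=\exp(h^2\|\omega\|^2)\sum_{p,q}K_{pq}v_p\bar v_q\le\exp(h^2\|\omega\|^2)\operatorname{tr}D .$$

By Cauchy–Schwarz, $|z^*Dv|^2\le(z^*Kz)\exp(h^2\|\omega\|^2)\operatorname{tr}D$ for every $z$. Taking $z=K^{-1}Dv$ yields $v^*DK^{-1}Dv\le\exp(h^2\|\omega\|^2)\operatorname{tr}D$. The first claim follows, since $\rho Q=DK^{-1}D-D$ and $v^*Dv=\operatorname{tr}D\le nm^2$.

If $\rho\ge m^2$, then $I+Q\succeq D/\rho+Q=DK^{-1}D/\rho$. Inverting and using $K_{pp}=1$ gives the second claim. ∎

### B. Proof of Lemma 2

Split $\Omega$ into rectangular blocks with sides between $m/4$ and $m/2$. Within a block, $\operatorname{Hat}\ge1/4$. The windows of the pixels in one block meet $O(1)$ blocks.

Write $\tilde K_{pq}=(G_{pq}+\kappa)\operatorname{Hat}_{pq}$. If $\tilde K_{pq}\ge k_0$ for all $p,q$ in a set $\mathcal S$, then $W_0\mathbf 1=\mathbf 1$ implies

$$k_0\Big(\sum_{p\in\mathcal S}c_p\Big)^2\le|\mathcal S|. \tag{14}$$

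Applied to a block with $k_0=\kappa/4$, this gives $\sum c_p\le m/\sqrt\kappa$. Hence $1/c_q=\sum_p\tilde K_{qp}c_p=O(m/\sqrt\kappa)$ for every $q$. In turn, $1/c_p\ge(\kappa m^2/4)\min_qc_q$, which is at least a constant times $\kappa^{3/2}m$. Thus $(W_0)_{pp}=O(\kappa^{-3}m^{-2})=O(1/m)$.

Next, partition $[-T,T]^d$ into $n_0\le(2T\sqrt d/h+1)^d=m^{o(1)}$ cells of diameter at most $h$. Apply (14), with $k_0=1/7$, to the pixels of one block whose patches lie in one cell. Summing over cells by Cauchy–Schwarz, we find that $(\sum_{p\in\mathcal B}c_p)^2\le7n_0|\mathcal B|$ for each block $\mathcal B$. Therefore

$$\sum_{p,q}\operatorname{Hat}_{pq}c_pc_q=O(n_0n).$$

The pairs with $G_{pq}\le\kappa$ thus carry total $W_0$-weight $O(\kappa n_0n)=o(n)$. All other pairs satisfy $\|\zeta_p-\zeta_q\|^2\le2h^2\log(1/\kappa)\le1/L$. For these, $|v_p-v_q|^2\le\|\omega\|^2/L$ once the patch contains the support of $\omega$. We conclude that

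$$v^*(I-W_0)v=\tfrac12\sum_{p,q}(W_0)_{pq}|v_p-v_q|^2=o(n).\qquad∎$$

### C. Proof of Lemma 3

Let $u_p=\Sigma^{1/2}B^\top\mathbf e_p$, so that $\sum_pu_pu_p^\top\preceq I$. Since $B^\top\mathbf e_p$ is a convex combination of unit vectors, $\|u_p\|^2\le\max_q\Sigma_{qq}$. Hence $\|u_p\|^2/\nu\le\ell$ for a deterministic $\ell=O(m^{-3/4}L)$.

Condition on $\mathcal F$. The matrix in the first claim is $\sum_p(w_p-1)u_pu_p^\top$. By (6), its terms are independent, centered and of norm at most $\ell$, and their expected squares sum to at most $\ell I$. Under these conditions, the matrix Bernstein inequality [22] bounds the probability that the norm exceeds $s$ by

$$2n\exp\Big(-\frac{s^2}{2\ell(1+s/3)}\Big).$$

This tends to zero for each $s>0$, because $\log n\le\sqrt m$.

The $z_p$ are also independent and centered given $\mathcal F$. So the second quantity is at most $\ell n\,(1+\sigma^2(1+L^2))=o(n)$. ∎

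### D. Proof of Lemma 4

For ISTA, $I-P=\rho WD^{-1}(B^\top B+Q)$. Its smallest eigenvalue is

$$\min_{u\ne0}\frac{\rho\,u^\top(B^\top B+Q)u}{\langle u,W^{-1}u\rangle_D},$$

and this is at least $\delta$. Since $\langle u,W^{-1}u\rangle_D\ge\|u\|_D^2$, the first claim follows. Also $D_{pp}\ge1\ge\rho/2$ for every $p$.

For ADMM, $I-R=F+W-2FW$, where $F$ and $W$ are self-adjoint for $\langle\cdot,\cdot\rangle_D$ with spectra in $[0,1]$. Hence

$$\delta\|v\|_D^2\le\langle v,(F+W)v\rangle_D+\|Fv\|_D^2+\|Wv\|_D^2\le2\langle v,(F+W)v\rangle_D . \tag{15}$$

Replacing $(F,W)$ by $(I-F,I-W)$ leaves $R$ unchanged, so (15) holds for this pair too. We have $\langle v,(I-F)v\rangle_D\le\rho\|Bv\|^2$ and $\langle v,(I-W)v\rangle_D\le\rho\,v^\top Qv$. This proves the first claim.

For the second claim, take any $b\in\mathbb R^n$ and put $u=Sb$ and $r=b-Bu$. Since $Qu=B^\top r$, the vector $v=\rho D^{-1}B^\top r$ equals $(W^{-1}-I)u$. Therefore

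$$\langle v,Wv\rangle_D\le\rho\,u^\top Qu=\rho\langle Bu,r\rangle,\qquad \langle v,Fv\rangle_D=\rho^2r^\top B(D+\rho B^\top B)^{-1}B^\top r\le\rho\|r\|^2 .$$

The sum of the two bounds is $\rho\langle b,r\rangle\le\rho\|b\|^2$. By (15), $\|D^{-1/2}B^\top(I-BS)\|^2\le2/(\delta\rho)$. Transposing and applying the result to $\mathbf e_p$ gives

$$D_{pp}\ge\tfrac12\delta\rho\,\|B\mathbf e_p-BSB\mathbf e_p\|^2 .$$

Now $\|B\mathbf e_p\|=\|a\|$ and $\sum_p\|BSB\mathbf e_p\|^2\le\|S\|_F^2\le\varepsilon^2n/\sigma^2$. So $\|BSB\mathbf e_p\|\le\|a\|/2$ for all but $4\varepsilon^2n/(\sigma^2\|a\|^2)$ pixels. At these pixels, $D_{pp}\ge\delta\rho\|a\|^2/8$. ∎
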